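# Characterizing how well linear recurrent Youla dynamics approximate an analytic stabilizing controller: the exact exponent at every depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** A locally exponentially stabilizing controller for an input-affine system can be written as a linear feedback plus stable nonlinear Youla dynamics. For training, these dynamics are replaced with linear recurrences joined by static nonlinear maps. We determine what this replacement costs, for analytic plants and controllers under small persistent additive disturbances. With a fixed number $L$ of linear recurrent layers, $N$ states per layer, and static maps of unrestricted size, the best worst-case error in the closed-loop response is $N^{-r_L+o(1)}$. The exponent $r_L$ is given explicitly by Lie brackets of the closed loop. For one layer, the error is either of exact order $N^{-r_1}$ or zero for a finite $N$. One always has $r_L\ge(3L-2)2^{L-1}+1$, that is, $2,9,29,81,\dots$ Equality holds for generic plants of dimension at least two when every state is disturbed and the target is a static feedback other than the linear baseline. In that case no finite stack is exact, and every added layer strictly improves the rate.

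## 1. Introduction

Learning-based control benefits from policy classes whose members are all stabilizing. For linear plants, the Youla parametrization provides such a class and omits no stabilizing controller (Youla et al., 1976). Its nonlinear versions (Imura and Yoshikawa, 1997) now support several methods for training neural controllers (Furieri et al., 2022; Barbara et al., 2025). See Furieri et al. (2026) for a survey.

Furieri (2026) showed that a local linear stabilizer suffices as a baseline: every locally exponentially stabilizing controller is a linear feedback plus the output of stable residual dynamics. The proof places a copy of the nonlinear closed loop inside these dynamics. The architecture proposed for training uses instead a linear recurrent unit (LRU; Orvieto et al., 2023) with a static nonlinear readout, multiplied by a bounded direction factor. Linear recurrences are easy to keep stable and can be evaluated in parallel, but the completeness theorem does not apply to them. Which controllers can they represent, and how many states and layers do they need for the others?

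Qualitative answers are known. Linear filters with a static readout approximate every fading-memory operator (Boyd and Chua, 1985), and there are universality theorems for LRUs and their stacks (Wang and Xue, 2023; Orvieto et al., 2024). Limitations have been studied through circuit complexity (Merrill et al., 2024) and path signatures (Muca Cirone et al., 2024). The link between cascades and solvable Lie algebras goes back to Krener (1977a). Closest to our work, Heo et al. (2026) relate the depth of parallelizable sequence models to towers of Lie algebra extensions, and derive error bounds that decrease with depth. To our knowledge, matching upper and lower rates in the number of states, for a given nonlinear system and unrestricted nonlinear maps, have not been established even for one layer.

### Contributions

> For an analytic closed loop under small additive disturbances, and for each fixed depth $L$, the best approximation by a linear feedback plus $L$ linear recurrent layers of $N$ states has error $N^{-r_L+o(1)}$. The exponent is the least weight of a Lie bracket of level $L$ that affects the residual control action.

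Compared with the results above, we (i) identify the optimal exponent for each individual closed loop and every depth, (ii) prove the lower bound for arbitrary continuous maps between layers, with no assumption on gain, precision or complexity classes, and (iii) attain the exponent over an infinite horizon with stable, time-invariant, real diagonal recurrences. We count recurrent states only. The size of the static maps and the difficulty of training are not addressed.

*Notation:* $|\cdot|$ is the Euclidean norm. Vector fields act on functions as differential operators, and $\operatorname{ad}_XZ=[X,Z]=XZ-ZX$. Positive constants $c,C$ may change from line to line and do not depend on $N$, time or the disturbance. Constants $C_N$ may depend on $N$ and on the policy.

## 2. Main Result

Consider the plant
$$\dot x=f(x)+g(x)u+Ew,\tag{1}$$
with $x\in\mathbb R^n$, $u\in\mathbb R^m$, and a measurable disturbance $w(t)\in\mathbb R^p$ satisfying $|w(t)|\le\delta$. The matrix $E$ has full column rank. The controller to be approximated is
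$$\mathcal C:\qquad \dot x_c=f_c(x_c,x),\qquad u=h_c(x_c,x),\tag{2}$$
with $x_c\in\mathbb R^{n_c}$ and $n_c\ge0$.

**Assumption 1.** The maps $f,g,f_c,h_c$ are $C^1$ and are real analytic near the origin, where $f,f_c,h_c$ vanish. For $w=0$, the origin of (1)–(2) is locally exponentially stable. A gain $K$ with $Df(0)+g(0)K$ Hurwitz, and a Hurwitz matrix $\Lambda\in\mathbb R^{n\times n}$, are fixed.

A policy of depth $L$ and width $N$ is
$$
\begin{aligned}
\dot{\hat x}&=f(x)-\Lambda e+g(x)u,\qquad e=x-\hat x,\\
\dot q_1&=A_1q_1+B^{\rm in}e,\\
\dot q_l&=A_lq_l+\varphi_l(e,q_1,\dots,q_{l-1}),\qquad l=2,\dots,L,\\
u&=K\hat x+\varphi(e,q_1,\dots,q_L).
\end{aligned}\tag{3}
$$
Here $\dim q_l\le N$, the matrices $A_l$ are Hurwitz, and $\varphi_l,\varphi$ are $C^1$ maps vanishing at zero. Every such policy is locally exponentially stabilizing, because the closed-loop Jacobian in the coordinates $(e,q,x)$ is block triangular with Hurwitz diagonal blocks. For $L=1$, (3) contains the LRU policies of Furieri (2026) with the direction factor set to the identity, as it is in that paper's completeness statement.

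Start all states at zero, and let $(x^{\mathcal C},u^{\mathcal C})$ be the response of (1)–(2). The best achievable error is
$$
\mathcal E_L(N)=\inf_{\text{policies (3)}}\ \sup_{\|w\|_\infty\le\delta}\ \sup_{t\ge0}\ \big(|x(t)-x^{\mathcal C}(t)|+|u(t)-u^{\mathcal C}(t)|\big).
$$
A policy whose solution escapes in finite time has infinite error.

With $z=(x,x_c)$, write the closed loop (1)–(2) and its residual action as
$$\dot z=F(z)+\sum_{a=1}^pw_aG_a,\qquad H(z)=h_c(x_c,x)-Kx.\tag{4}$$
The fields $G_a$ are constant. We call $F,G_1,\dots,G_p$ the *letters*.

**Definition 1.** A vector field $X$ is *visible* if $(\Pi X\Pi'H)(0)\ne0$ for some products $\Pi,\Pi'$ of letters, possibly empty.

Thus $X$ is visible if a displacement along $X$, at some state reached by the disturbance, can change a later residual action (Lemma 2). Invisible fields form a linear space that is closed under brackets with letters.

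**Definition 2.** The degree of a formal bracket is its number of letters. In the following, $X_1,\dots,X_j$ are arbitrary letters and $j\ge0$.

- A bracket of *level* $0$ is $\operatorname{ad}_{X_1}\cdots\operatorname{ad}_{X_j}G_a$. Its *weight* is $0$.
- A bracket of level $l+1$ is $\operatorname{ad}_{X_1}\cdots\operatorname{ad}_{X_j}[P,P']$, where $P,P'$ have level $l$. Its weight is
$$\operatorname{wt}P+\operatorname{wt}P'+\deg P+\deg P'-1 .$$

Let $r_L$ be the least weight of a visible bracket of level $L$, with $r_L=\infty$ if there is none.

**Theorem 1.** *Under Assumption 1, there is $\delta_0>0$ such that the following hold for every $\delta\in(0,\delta_0]$ and every fixed $L\ge1$.*

*(Sufficiency) For every real $r<r_L$, $\mathcal E_L(N)=O(N^{-r})$. This rate is attained with real diagonal matrices $A_l$.*

*(Necessity) If $r_L<r<\infty$, then $\mathcal E_L(N)\ge cN^{-r}$ for all $N\ge1$. This remains true if the matrices $A_l$ are arbitrary and the maps $\varphi_l,\varphi$ are only continuous.*

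For a single layer, no slack in the exponent is needed.

**Theorem 2.** *In the setting of Theorem 1, $r_1$ is the least $k$ for which some $[G_a,\operatorname{ad}_F^{k-1}G_b]$ is visible. Moreover:*

*i) If $r_1<\infty$, then $cN^{-r_1}\le\mathcal E_1(N)\le CN^{-r_1}$. The upper bound is attained with poles $-\epsilon,-2\epsilon,\dots$, each repeated $p$ times, for a fixed $\epsilon>0$.*

*ii) If $r_1=\infty$, a one-layer policy with $A_1=DF(0)$, and hence $n+n_c$ states, has zero error.*

The proofs are in Appendices A–C. Part ii) is an input–output form of the linearization theorem of Krener (1973).

The weights have the following interpretation. A layer with about $N$ states can record a time window at a resolution $N$ times finer than the window. The first layer works at resolution $N^{-L}$, and each layer passes on a summary that is $N$ times coarser. Oscillations too fast for a layer to resolve act on the closed loop through their commutators, and the next layer receives these commutators as a new input. The unresolved signal is therefore squared at each layer and multiplied by a power of the current resolution. The necessity statement shows that no other use of the states gives a better exponent.

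**Remark 1 (Gates).** The lower bound does not cover a state-dependent direction factor or an LSTM, since these introduce a nonlinear feedback loop. It does cover diagonal selective layers $\dot q=\operatorname{diag}(a)q+b$, where $a,b$ depend continuously on earlier layers. Indeed, $q=e^{s}s'$ componentwise, with $\dot s=a$ and $\dot s'=e^{-s}b$. A stack of $L$ such layers driven by $e$ thus obeys the lower bound for depth $2L+1$.

**Remark 2 (Sequence models).** The proofs use only the input–output map $w\mapsto H(z)$. They therefore also give the optimal exponent for approximating any analytic, locally exponentially stable system (4), with $H(0)=0$, by a deep linear recurrent network whose first layer is linear in $w$.

## 3. The exponents of a generic closed loop

Set $r_L^\star=(3L-2)2^{L-1}+1$.

**Proposition 1.** *Under Assumption 1, $r_L\ge r_L^\star$ for every $L$.*

*Suppose also that $n\ge2$, $E=I$, and $\mathcal C$ is a static feedback $\kappa$ that does not coincide with $Kx$ near the origin. Fix $g,\kappa,K$ and $Df(0)$. For each $L$, there is a nonzero polynomial in finitely many higher-order Taylor coefficients of $f$ such that $r_L=r_L^\star$ wherever this polynomial does not vanish.*

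*Proof.* Since $[G_a,G_b]=0$, a nonzero bracket $[P,P']$ of level $1$ has degree at least $3$. By induction, a nonzero bracket $[P,P']$ of level $l$ has degree at least $3\cdot2^{l-1}$. The weights of nonzero brackets are therefore bounded below by the solution of
$$r^\star_l=2r^\star_{l-1}+3\cdot2^{l-1}-1,\qquad r_0^\star=0,$$
which is the stated sequence.

For the second claim, reorder the coordinates so that $\partial_1H\not\equiv0$. Choose $f$ so that
$$F(x)=DF(0)x+x_1^2(1+x_2+x_2^2)\,\partial_1 .$$
The fields $[G_a,[F,G_b]]=-\partial_a\partial_bF$, for $a,b\in\{1,2\}$, have level $1$, degree $3$ and weight $2$. They are tangent to $\{x_2=0\}$, where they restrict to nonzero multiples of
$$\partial_1,\qquad x_1\partial_1,\qquad x_1^2\partial_1 .$$
The three pairwise brackets of this triple reproduce it up to nonzero factors. Iterating gives a bracket $P=\beta(x)\partial_1$ of level $L$ and weight $r_L^\star$, with $\beta(0)\ne0$.

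Since $PH\not\equiv0$, some partial derivative of a component of $PH$ is nonzero at the origin. This number has the form $(\Pi PH_i)(0)$, and it is a polynomial in finitely many Taylor coefficients of $f$. It is nonzero for the $f$ just chosen, and $P$ is visible whenever it is nonzero. ∎

In particular, the class (3) approximates every controller covered by Assumption 1 at rate $N^{-2}$ or better. In the generic case of Proposition 1, it represents the controller exactly at no finite depth and width.

## 4. Examples

Take $\dot x=u+w$ in $\mathbb R^2$, $K=-I$, and
$$\kappa(x)=-x+\big(x_1^2(1+x_2+x_2^2),\ 0\big)^\top .$$
By the proof of Proposition 1, $r_L=r_L^\star$ for all $L$. The number of states needed for error $\varepsilon\to0$ is as follows.

| Youla dynamics | States needed |
|---|---|
| One linear layer | $\Theta(\varepsilon^{-1/2})$ |
| Two linear layers | $\varepsilon^{-1/9+o(1)}$ |
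| Three linear layers | $\varepsilon^{-1/29+o(1)}$ |
| Nonlinear construction of Furieri (2026) | two suffice, with zero error |

The rate can be faster when the disturbance is filtered before it reaches the nonlinearity. For $n\ge2$, take
$$\dot x_1=-x_1+w,\qquad \dot x_i=-x_i+x_{i-1}\quad(2\le i\le n),$$
with $u$ added to the last equation, $K=0$ and $\kappa=x_n^2$. The fields $\operatorname{ad}_F^jG$ are constant for $j<n$, whereas $[\operatorname{ad}_F^{n-1}G,\operatorname{ad}_F^nG]=\pm2\partial_n$ is visible. Identity (C.1) below then gives $r_1=2n$.

## 5. Conclusions

For analytic closed loops under small additive disturbances, we determined the exponent at which linear recurrent Youla dynamics of any fixed depth approach a given stabilizing controller. The resulting policy class is dense, but generically not complete. Its generic exponent grows like $L2^L$, which gives a quantitative reason to stack layers.

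The static maps in our construction may be large and ill-conditioned. Open questions include the rates under bounds on their size or gain, the removal of the $o(1)$ for $L\ge2$, and the extension to output feedback.

## Appendix A. Preliminaries

### A.1 Reduction to an input–output problem

The matrix $DF(0)$ is Hurwitz. A quadratic Lyapunov function therefore gives a small ellipsoid $U$ and $\rho>0$ with the following property. Every time-varying field sufficiently close to $F$ in $C^1(U)$ leaves $U$ invariant, and its flow satisfies
$$\|D\Theta_{t,s}\|\le Ce^{-\rho(t-s)}.\tag{A.1}$$
Call such fields *tame*. Choose $\delta_0$ so that the fields $F+\sum w_aG_a$ with $|w|\le2\delta_0$, and their small perturbations, are tame.

Let $\mathcal W$ be the set of inputs on $(-\infty,0]$ with bounded support and $|w|\le\delta$. Starting from rest, define
$$Y(w)=H(z(0)),\qquad Q(w)=(e,q_1,\dots,q_L)(0).$$
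Since $\dot e=\Lambda e+Ew$, the state $Q$ does not depend on the readout. We call the equations for $(e,q)$ the *stack*, and regard $(e,q_1)$ as its first layer.

The first layer can realize any linear filter $\dot s=As+Bw$. If $E^+E=I$, then $q_1=s-BE^+e$ satisfies $\dot q_1=Aq_1+(ABE^+-BE^+\Lambda)e$.

Put $\hat\varphi=\varphi-Ke$. Then $u=Kx+\hat\varphi(Q)$, whereas $u^{\mathcal C}=Kx^{\mathcal C}+Y$. A closed-loop error $\varepsilon$ therefore forces
$$\sup_{\mathcal W}|\hat\varphi(Q)-Y|\le(1+\|K\|)\varepsilon .$$
Conversely, $\dot x=f(x)+g(x)(Kx+u')+Ew$ is contracting near the origin for small $u'$ and $w$. After decreasing $\delta_0$, a small uniform error $\varepsilon$ in $\hat\varphi(Q)-Y$ thus gives a closed-loop error at most $C\varepsilon$. It suffices to study the approximation of $Y$ by functions of $Q$.

**Lemma 1.** *Let $s$ be a bounded vector-valued function on $\mathcal W$ with $s(0)=0$. Suppose that, for some $\varepsilon>0$,*
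$$|s(w)-s(w')|\le\varepsilon+C_N|Q(w)-Q(w')|\qquad\text{for all }w,w'\in\mathcal W.\tag{A.2}$$
*Then $|s-\psi(Q)|\le C\varepsilon$ on $\mathcal W$ for a smooth map $\psi$ with $\psi(0)=0$.*

*Proof.* The function $\psi_i(q)=\inf_{w'}\{s_i(w')+C_N|q-Q(w')|\}$ is Lipschitz, and $s_i(w)-\varepsilon\le\psi_i(Q(w))\le s_i(w)$. Smooth it and subtract its value at $0=Q(0)$. ∎

We also use Jackson's theorem (DeVore and Lorentz, 1993). If $\psi^{(j-1)}$ is Lipschitz on $[0,1]$ and $d>j$, some polynomial of degree less than $d$ approximates $\psi$ uniformly within $C_jd^{-j}\|\psi^{(j)}\|_\infty$.

### A.2 Visibility along trajectories

**Lemma 2.** *i) Let $\Theta$ be the flow of a tame field that is a bounded measurable combination of finitely many brackets of letters. Let $z(s)$ be its trajectory from the origin at a finite initial time. Let $\Phi$ be the time-one flow of a small combination of brackets. If $X$ is invisible, then*
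$$\big(\Pi X\Pi'(H\circ\Phi\circ\Theta_{t,s})\big)(z(s))=0$$
*for all products $\Pi,\Pi'$ of letters and all $s\le t$.*

*ii) If $X$ is visible, there are piecewise constant inputs $w_-,w_+$ bounded by $\delta$, with flow maps $\Theta_-,\Theta_+$, and a component $H_i$, such that $(X\phi)(z_*)\ne0$ for $z_*=\Theta_-(0)$ and $\phi=H_i\circ\Theta_+$.*

*Proof.* i) Multiply the fields generating $\Theta$ and $\Phi$ by $\theta\in[0,1]$. The set $U$ remains invariant under $\Theta$, and the expression is analytic in $\theta$. By the Chen–Fliess expansion (Fliess, 1981), its Taylor coefficients at $\theta=0$ are combinations of terms $(\Pi_1X\Pi_2H)(0)$. These all vanish.

ii) The fields $F$ and $F+\delta G_a$ span the letters. Hence $(Z_1\cdots Z_jXZ_{j+1}\cdots Z_dH)(0)\ne0$ for some fields $Z_i$ of this form. This vector is a mixed derivative, at zero, of
$$(t_1,\dots,t_d)\mapsto\big(e^{t_1Z_1}\cdots e^{t_jZ_j}Xe^{t_{j+1}Z_{j+1}}\cdots e^{t_dZ_d}H\big)(0),$$
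where $e^{tZ}$ denotes composition with the flow of $Z$. This function is therefore nonzero for some small positive durations. ∎

### A.3 Signatures and boxes

Fix $R\ge2$. Treat the letters as free noncommuting variables and discard all words of length greater than $R$. Let $\mathfrak n$ be the Lie algebra they generate. Give it a Euclidean norm that makes different degrees orthogonal, with unit ball $\mathbb B$. Its elements are Lie polynomials of degree at most $R$, so they can also be evaluated as vector fields. The dilation $\Delta_t$ multiplies terms of degree $j$ by $t^j$.

The *signature* $S(w)\in\exp\mathfrak n$ of an input on a bounded interval is the final value of
$$\dot S=S\Big(F+\sum_aw_aG_a\Big),\qquad S=1\text{ initially}.$$
Concatenation multiplies signatures, and scaling the duration by $t$ applies $\Delta_t$. For a smooth function $\phi$ and an input on $[0,T]$, the truncated Chen–Fliess expansion is
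$$\phi(z(T))=(S(w)\phi)(z(0))+O(T^{R+1}).\tag{A.3}$$

Call $B\subset\mathfrak n$ *invariant* if it is compact, convex, symmetric, and $\operatorname{ad}_XB\subset B$ for every letter $X$. Write $\langle Z\rangle$ for the smallest invariant set containing a bounded set $Z$. For invariant $B$ and $y$ in a bounded set,
$$[y,B]\subset C|y|B,\qquad (e^{\operatorname{ad}y}-I)B\subset C|y|B.\tag{A.4}$$
If also $B\subset C\mathbb B$, the Baker–Campbell–Hausdorff (BCH) formula shows that a product of a bounded number of elements of $\exp(CB)$ lies in $\exp(C'B)$.

Define the boxes
$$B_0=\langle G_1,\dots,G_p\rangle,\qquad B_{l+1}=\big\langle N\Delta_{1/N}[B_l,B_l]\big\rangle.\tag{A.5}$$
By Definition 2, $B_l$ is the convex hull of $0$ and the elements $\pm N^{-\operatorname{wt}P}P$, where $P$ has level $l$ and degree at most $R$. In particular, $B_l\subset C\mathbb B$.

## Appendix B. Proof of Theorem 1

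### B.1 Sufficiency

Fix $R\ge2$ and $\eta\in(0,1)$. We construct stacks of width $O(N^{1+2\eta})$ with error $O(N^{-\min(R,r_L)})$. Since $R$ and $\eta$ are arbitrary, this proves the claim. The construction uses averaging by Lie brackets (see Liu, 1997), iterated quadratically as in Kolmogorov's perturbation scheme.

First replace $w$ by the filtered input $\tilde w$, where $\tau_0\dot{\tilde w}=w-\tilde w$ and $0<\tau_0\le N^{-R}$. Then $|\tilde w|\le\delta$. The curve $z-\tau_0\sum\tilde w_aG_a$ solves (4) with input $\tilde w$, up to a term $O(\tau_0)$. By (A.1), this replacement changes $Y$ by $O(N^{-R})$. Put $\xi=F+\sum\tilde w_aG_a$.

For $0<h\le1$, write $B^{(h)}=h^{-1}\Delta_hB$. An $\mathfrak n$-valued signal $a$ is *$h$-smooth* if its $j$th derivative lies in $C_jh^{-j}\mathbb B^{(h)}$ for every $j\ge0$. A curve $\gamma=e^y$ in $\exp\mathfrak n$ acts on signals by
$$\gamma\bullet\xi=\operatorname{Ad}_\gamma\xi-\dot\gamma\gamma^{-1}
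=e^{\operatorname{ad}y}\xi-\int_0^1e^{s\operatorname{ad}y}\dot y\,ds.\tag{B.1}$$
This is a group action, and $\gamma\bullet(a+b)=\gamma\bullet a+\operatorname{Ad}_\gamma b$.

Fix a smooth $\chi\ge0$ with compact support in $(0,1)$ and integral one. Put $\omega(\tau)=1-\int_0^\tau\chi$.

**Lemma 3 (Averaging).** *Let $B\subset C\mathbb B$ be invariant, let $a$ be $h$-smooth, and let $b(t)\in CB^{(h)}$. Let $\partial_t\Psi(t,s)=-\operatorname{ad}_{a(t)}\Psi(t,s)$ with $\Psi(s,s)=I$, and set*
$$
y(t)=\int_{t-h}^t\omega\big(\tfrac{t-s}h\big)\Psi(t,s)b(s)\,ds,\qquad
\bar b(t)=\frac1h\int_{t-h}^t\chi\big(\tfrac{t-s}h\big)\Psi(t,s)b(s)\,ds.\tag{B.2}
$$
*Then $y\in C\Delta_hB$ and $e^y\bullet(a+b)=a^++b^+$, where $a^+=a+\bar b$ is $h$-smooth and $b^+\in C\langle[B,B]\rangle^{(h)}$. Moreover, $b^+(t)$ is a fixed polynomial in $y(t),a(t),b(t),\bar b(t)$.*

*Proof.* Rescaling time and applying a dilation reduces the claim to $h=1$. By (A.4), $y,\bar b\in CB$. Differentiation under the integral bounds every derivative of $\bar b$ and gives
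$$\dot y+[a,y]=b-\bar b .$$
Hence $\dot y\in CB$ and $a+b+[y,a]-\dot y=a+\bar b$. Every remaining term of (B.1) is a multiple of $\operatorname{ad}_y^j[y,v]$, with $v\in\{b,[y,a],\dot y\}\subset CB$. Such terms lie in $C\langle[B,B]\rangle$. Eliminating $\dot y$ gives the last assertion. ∎

The outputs of Lemma 3 at time $t$ are Lipschitz functions, in the supremum norm, of $(a,b)$ on $[t-h,t]$.

*Step 1: a recursion across time scales.* Put $h_l=N^{l-L}$. For $l=0,\dots,L-1$, we construct causal, time-invariant functions of $w$ such that
$$\gamma_l\bullet\xi=a_l+b_l,\qquad a_l\text{ is }h_l\text{-smooth},\qquad b_l\in CB_l^{(h_l)},\qquad\log\gamma_l\in C\Delta_{h_l}\mathbb B.\tag{B.3}$$
Start with $\gamma_0=1$, $a_0=F$ and $b_0=\xi-F$. Given (B.3), Lemma 3 at scale $h_l$ produces $y_l,a_l^+,b_l^+$. By (A.5),
$$b_l^+\in C\langle[B_l,B_l]\rangle^{(h_l)}\subset CB_{l+1}^{(h_{l+1})}.\tag{B.4}$$

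If $l<L-1$, we now coarsen $a_l^+$. Write it as $F+(a_l^+-F)$, where $a_l^+-F\in C\mathbb B^{(h_{l+1})}$. Apply Lemma 3 $R$ times at scale $h_{l+1}$, starting with $B=\langle\mathbb B\rangle$. Each application at least doubles the lowest degree present in the remainder, so the final remainder is zero.

We obtain $\gamma'$ with $\log\gamma'\in C\Delta_{h_{l+1}}\mathbb B$ such that $a_{l+1}:=\gamma'\bullet a_l^+$ is $h_{l+1}$-smooth. Both $\gamma'(t)$ and $a_{l+1}(t)$ are Lipschitz functions of $a_l^+$ on $[t-Rh_{l+1},t]$. Set
$$b_{l+1}=\operatorname{Ad}_{\gamma'}b_l^+,\qquad\gamma_{l+1}=\gamma'e^{y_l}\gamma_l .$$
Then (B.3) holds for $l+1$, by (B.4) and a dilated form of (A.4).

For $l=L-1$ we omit the coarsening. The result is
$$e^{y_*}\bullet\xi=a_*+b_*,\qquad a_*=a_{L-1}^+,\qquad b_*\in CB_L,\qquad y_*\in C\Delta_{1/N}\mathbb B.\tag{B.5}$$
In degree one, each averaging step is a convolution with a probability density. Therefore $a_*=F+\sum\bar w_aG_a+O(1/N)$, with $|\bar w|\le\delta$. Also $b_*=O(1/N)$.

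*Step 2: discarding $b_*$.* Let $z$ be the response to $\tilde w$, let $\Phi_t$ be the time-one flow of $y_*(t)$, and put $\bar z=\Phi_t^{-1}(z)$. The field driving $\bar z$ is given by (B.1), with $e^{s\operatorname{ad}y_*}$ interpreted as pullback by the flow of $y_*$ (Agrachev and Sachkov, 2004, Ch. 2).

By (B.1) and (B.5), $\dot y_*\in C\mathbb B^{(1/N)}$. In the Taylor expansion of the pullbacks, terms of degree $j$ are thus $O(N^{1-j})$. Hence
$$\dot{\bar z}=(a_*+b_*)(\bar z)+O(N^{-R}).$$

For $\theta\in[0,1]$, let $z_\theta$ be the trajectory from rest of $a_*+\theta b_*$, with flow $\Theta^\theta$. These fields are tame for large $N$, so $\bar z=z_1+O(N^{-R})$. Variation of constants gives
$$\frac{d}{d\theta}H(\Phi_0(z_\theta(0)))=\int_{-\infty}^0\big(b_*(s)(H\circ\Phi_0\circ\Theta^\theta_{0,s})\big)(z_\theta(s))\,ds .$$
Expand $b_*(s)\in CB_L$ in brackets of level $L$. Invisible brackets contribute zero by Lemma 2. Visible ones have coefficients $O(N^{-r_L})$. Using (A.1), we conclude that
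$$Y(w)=H(\Phi_0(z_0(0)))+O\big(N^{-\min(R,r_L)}\big).\tag{B.6}$$

*Step 3: each stage needs one layer.* Call a family of quantities *determined at depth $l$* if, for every $\nu$ and all large $N$, the first $l$ layers can be chosen so that (A.2) holds uniformly over the family, with $\varepsilon=N^{-\nu}$ and with $Q$ the state of those layers. Lipschitz functions of determined quantities are determined, provided their Lipschitz constants are polynomial in $N$.

Suppose that $(a_l,b_l,\log\gamma_l)(0)$ is determined at depth $l\ge1$. By Lemma 1, a static map of the first $l$ layers produces $(a_l-F,b_l)$ up to any prescribed power of $1/N$. Feed each component of this map into modes with poles
$$-j/\ell,\qquad j=1,\dots,\lceil N^{1+2\eta}\rceil,\qquad\ell=h_{l+1}\log^2N .$$
These modes form layer $l+1$. For $l=0$, the signal is linear in $w$. The first layer realizes its filters exactly and also holds $\tilde w$. Choosing $-1/\tau_0$ distinct from the other poles makes this layer diagonalizable over $\mathbb R$.

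Put $h'=h_lN^{-\eta}$. Let $k$ be a smooth kernel on $[0,\infty)$, supported in $[0,\ell]$, with $|k^{(j)}|\le C_j(h')^{-j-1}$. Write $k(\tau)=\vartheta\psi(\vartheta)$ with $\vartheta=e^{-\tau/\ell}$. Jackson's theorem for $\psi$ approximates $k$ in $L^1$ by the impulse responses of the new modes, with error
$$O\big((\ell/h')\,(N^{-\eta}\log^2N)^j\big)\qquad\text{for every }j.$$
Consequently, all integrals of the past of $(a_l,b_l)$ against such kernels are determined at depth $l+1$. This has three consequences.

1. The history of $a_l$ on $[-\ell/2,0]$ is determined. Indeed, $a_l$ is $h_l$-smooth, so a smooth causal mollifier of width $h'$ with $j-1$ vanishing moments reproduces it within $O(N^{-\eta j})$.

2. The value $y_l(0)$ and the history of $\bar b$ on $[-\ell/3,0]$ are determined. Their kernels in (B.2) are of the above type. To compare two inputs, first use the kernel belonging to one of them. Changing to the other kernel costs at most $C$ times the difference of the histories of $a_l$.

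3. It follows that $b_l^+(0)$ and the history of $a_l^+$ on $[-\ell/3,0]$ are determined.

If $l<L-1$, Step 1 now shows that $(a_{l+1},b_{l+1},\log\gamma_{l+1})(0)$ is determined at depth $l+1$. This continues the induction.

If $l=L-1$, then $\ell=\log^2N$. By (A.1), $z_0(0)$ is a Lipschitz function of $a_*$ on $[-\ell/3,0]$, up to an error $O(e^{-\rho\ell/3})$. Thus $z_0(0)$ and $y_*(0)$ are determined at depth $L$. Equation (B.6) and Lemma 1 provide the readout. ∎

### B.2 Necessity

We construct disturbances that leave the stack in the same state but produce different values of $Y$. Replacing $N$ by $N+n$, we may assume that every layer, including $(e,q_1)$, has at most $N$ states. We allow the first layer to be any linear system driven by $w$. All constants below are independent of the stack.

A *continuum* is a compact connected metric space. Inputs carry the $L^1$ metric, in which signatures and final stack states are continuous. The use of the Borsuk–Ulam theorem below follows the theory of nonlinear widths (DeVore et al., 1989). Here we need connected sets of indistinguishable inputs, so that the argument can be repeated at the next layer.

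**Lemma 4.** *Let $\mathcal K_1,\dots,\mathcal K_M$ be continua with marked points $k_i^\pm$. Let $\Xi:\prod_i\mathcal K_i\to\mathbb R^D$ be continuous, with $M>2D+1$. Some connected component of a fiber of $\Xi$ contains points $\alpha^\circ,\alpha'$ such that $\{\alpha_i^\circ,\alpha_i'\}=\{k_i^-,k_i^+\}$ for at least $M-2D-1$ indices $i$.*

*Proof.* By the monotone–light factorization (Whyburn, 1942), the components of the fibers form a compact metrizable space, whose induced map to $\mathbb R^D$ has totally disconnected fibers. Such a space has dimension at most $D$, and so embeds in $\mathbb R^{2D+1}$ (Hurewicz and Wallman, 1941). We obtain a continuous map $\Xi'$ into $\mathbb R^{2D+1}$ whose nonempty fibers are exactly these components.

Join $k_i^-$ to $k_i^+$ by a finite chain with steps at most $\epsilon$. Index the chain by equally spaced nodes of $[-1,1]$. Multilinear interpolation of $\Xi'$ gives a continuous map $\Xi'_\epsilon$ on $[-1,1]^M$.

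The $(2D+1)$-skeleton of this cube is $2D$-connected and centrally symmetric, so it receives an odd map from the sphere $S^{2D+1}$ (Matoušek, 2003, §5.3). The Borsuk–Ulam theorem gives a point $\theta$ of the skeleton with $\Xi'_\epsilon(\theta)=\Xi'_\epsilon(-\theta)$. At least $M-2D-1$ coordinates of $\theta$ equal $\pm1$. Round $\pm\theta$ to nodes and let $\epsilon\to0$. Compactness and uniform continuity give the claim. ∎

**Lemma 5 (Hidden inputs).** *Fix $R$ and $0\le l\le L$. For every stack, initial stack state and duration $T>0$, there are a continuum $\mathcal K$ of inputs on $[0,T]$ bounded by $\delta$, and a base point $w^\circ\in\mathcal K$, with the following properties. Writing*
$$v(w)=\Delta_{1/T}\log\big(S(w)S(w^\circ)^{-1}\big),$$

*a) all inputs in $\mathcal K$ lead layers $1,\dots,l$ to the same final state;*

*b) $v(\mathcal K)\subset CB_l$;*

*c) $\max_{\mathcal K}|\lambda(v)|\ge c\max_{B_l}|\lambda|$ for every linear functional $\lambda$ on $\mathfrak n$.*

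*The constants depend only on $R,l,p$ and $\delta$.*

*Proof.* We use induction on $l$. Rescaling time preserves the class of stacks, so take $T=1$.

*Step 1: it suffices to treat one functional at a time.* Suppose that, for each $\lambda$, we can satisfy a), b) and the inequality in c) for that $\lambda$. Give $\operatorname{span}B_l$ the norm with unit ball $B_l$, and let $d$ be its dimension. If $d=0$ there is nothing to prove.

Concatenate $d$ such families of duration $1/d$, choosing them successively. The product family satisfies a), and it satisfies b) by (A.4) and BCH. Varying only its $i$th factor gives $\operatorname{Ad}_{\Gamma_i}\Delta_{1/d}v$, where $\Gamma_i$ is the signature of the preceding base inputs. This linear map and its inverse are bounded in our norm.

We can therefore choose the $i$th family to produce a vector $v_i$ on which a prescribed unit functional has absolute value at least $c$. Prescribe one that vanishes on $v_1,\dots,v_{i-1}$. Each $v_i$ then has norm at most $C$ and distance at least $c$ from the span of its predecessors. Every element of $B_l$ is a combination of the $v_i$ with bounded coefficients. This gives c) for all $\lambda$.

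*Step 2: choosing a prefix.* As in Lemma 2 ii), differentiation with respect to durations shows that signatures of inputs of duration at most $1/2$ span the truncated algebra. Fix finitely many that do. Each operator $\operatorname{ad}_{X_1}\cdots\operatorname{ad}_{X_j}$ is then a fixed combination of the corresponding operators $\operatorname{Ad}_\Gamma$.

Let $Z$ be compact and put $m_\lambda=\max_{\langle Z\rangle}|\lambda|$. For one of these signatures $\Gamma$, the functional $\mu=\lambda\circ\operatorname{Ad}_\Gamma$ satisfies
$$\max_Z|\mu|\ge c\,m_\lambda,\qquad\max_{\langle Z\rangle}|\mu|\le C\,m_\lambda.\tag{B.7}$$
Prepending the corresponding input replaces $v$ by $\operatorname{Ad}_\Gamma v$. Appending a common input leaves $v$ unchanged. We may thus work with $\mu$ on a window of length at most $1/2$, starting from the stack state reached after the prefix. We may also assume $m_\lambda>0$.

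*Step 3: level zero.* Take $Z=\{G_1,\dots,G_p\}$ and choose $a$ with $|\mu(G_a)|\ge cm_\lambda$. Use the constant inputs with $w_a=\theta\delta$, $\theta\in[0,1]$, and other components zero, on a window of length $\epsilon$. Relative to $\theta=0$, their log-signatures lie in $\theta\delta\epsilon G_a+C\epsilon^2B_0$. A small fixed $\epsilon$ gives b) and c). Condition a) is empty.

*Step 4: hiding from layer $l+1$.* Assume the lemma at level $l$. Let $\epsilon\in(0,1)$ be a small constant to be fixed last. Until then, constants do not depend on $\epsilon$. Put
$$h=\epsilon/N,\qquad V=\Delta_hB_l,\qquad W=\langle[V,V]\rangle .$$
By the description of the boxes in terms of brackets,
$$\epsilon^RB_{l+1}\subset NW\subset B_{l+1},\qquad W\subset Ch^2\mathbb B.\tag{B.8}$$
Apply Step 2 with $Z=[V,V]$, and define the seminorm
$$\|v\|_\mu=\max_{v'\in V}|\mu([v,v'])| .$$

Let $v\in CV$, $v'\in V$ and $y\in C\Delta_h\mathbb B$. In the identity
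$$[[y,v],v']=[y,[v,v']]-[v,[y,v']],$$
the first term on the right lies in $ChW$, and $[y,v']\in CV$. Therefore
$$\|[y,v]\|_\mu\le C\|v\|_\mu+Chm_\lambda.\tag{B.9}$$

Put $J=2\dim\mathfrak n+4$ and $M=JN$. Use $2M$ consecutive slots of length $h$, carrying inputs
$$\alpha_1,\beta_1,\dots,\alpha_M,\beta_M .$$
Their total length is $2J\epsilon$, which we require to be at most $1/2$. Fill the slots successively with families given by the induction hypothesis.

At each slot boundary, the state of layers $1,\dots,l$ is independent of the choices within these families. On each slot, the input to layer $l+1$ therefore depends only on the choice in that slot. Since this layer is linear, its final state has the form
$$\text{constant}+\sum_i\Xi_i(\alpha_i)+\sum_i\widetilde\Xi_i(\beta_i),\tag{B.10}$$
with continuous $\Xi_i,\widetilde\Xi_i$.

In each $\alpha$-family, mark the base point and a point whose relative log-signature $v\in CV$ has $\|v\|_\mu\ge cm_\lambda$. Such a point exists by (B.7) and c). Group the pairs $(\alpha_i,\beta_i)$ into $N$ consecutive blocks of $J$ pairs.

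Apply Lemma 4 to the map that records $\sum_i\Xi_i(\alpha_i)$ and the log-signature of every block, with all $\beta_i$ at their base points. Its target has dimension at most $N(1+\dim\mathfrak n)$. We obtain a continuum $\mathcal A$ on which these data are constant, and points $\alpha^\circ,\alpha'\in\mathcal A$ that exchange the marked points in at least $2N-1\ge N$ slots. At least $N/J$ blocks contain such a slot. Call these blocks *active*.

By (B.10), for **any** fixed choice of the $\beta_i$, all $\alpha\in\mathcal A$ lead layers $1,\dots,l+1$ to the same state. It remains to choose the $\beta_i$.

*Step 5: making the signatures differ.* Let $\Gamma_j(\alpha)$ be the signature from the start of the block through slot $\alpha_j$, with the $\beta_i$ at their base points. Write
$$e^{v_j(\alpha)}=\Gamma_j(\alpha)\Gamma_j(\alpha^\circ)^{-1}.$$
Blocks contain a bounded number of slots, so $v_j\in CV$.

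The element $e^{-v_{j-1}}e^{v_j}$ is conjugate to $S(\alpha_j)S(\alpha_j^\circ)^{-1}$ by an element of $\exp(C\Delta_h\mathbb B)$. Here $v_{j-1}$ is read as zero at the start of a block. If slot $j$ exchanges its marked points, BCH and (B.9) give
$$cm_\lambda\le C\big(\|v_{j-1}(\alpha')\|_\mu+\|v_j(\alpha')\|_\mu\big)+Chm_\lambda .$$
For small $\epsilon$, each active block thus contains an index $j$ with $\|v_j(\alpha')\|_\mu\ge cm_\lambda$.

In this block, change only $\beta_j$, to an input with relative signature $e^{v'}$, where $v'\in CV$. This multiplies the block signature on the left by $\Gamma_j(\alpha)e^{v'}\Gamma_j(\alpha)^{-1}$. The original block signature was constant on $\mathcal A$. The new one, relative to its value at $\alpha^\circ$, is therefore
$$e^{v_j}e^{\tilde v}e^{-v_j}e^{-\tilde v},\qquad\tilde v=\operatorname{Ad}_{\Gamma_j(\alpha^\circ)}v' .$$
Its logarithm $\zeta(\alpha)$ lies in $[v_j,\tilde v]+ChW\subset CW$.

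The map $\operatorname{Ad}_{\Gamma_j(\alpha^\circ)}$ and its inverse send $V$ into $CV$. By c) for the $\beta_j$-family, we can thus choose $v'$ with $|\mu(\zeta(\alpha'))|\ge cm_\lambda$. These numbers have a common sign for at least half of the active blocks. Make the change in those blocks, and leave all other $\beta_i$ at their base points.

The relative signature of the whole window is now an ordered product of at most $N$ factors $\exp(\operatorname{Ad}_{\Gamma}\zeta)$. Each $\Gamma$ is the signature of an initial part of the window, so $|\log\Gamma|\le C\epsilon$. By (B.8), all partial products have logarithms of size $O(Nh^2)=O(\epsilon)$. Adding one factor at a time, (A.4) and BCH show that the total logarithm $v(\alpha)$ satisfies
$$v(\alpha)\in\sum_{\text{blocks}}\zeta(\alpha)+C\epsilon NW .$$
Hence $v(\mathcal A)\subset CNW\subset CB_{l+1}$, and
$$|\mu(v(\alpha'))|\ge(c-C\epsilon)Nm_\lambda .$$
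Fix $\epsilon$ small. By (B.8), $Nm_\lambda\ge\epsilon^R\max_{B_{l+1}}|\lambda|$. Steps 1 and 2 complete the induction. ∎

*Conclusion of the proof.* Let $P$ be a visible bracket of level $L$, weight $r_L$ and degree $d$. Take $w_\pm,z_*,\phi$ from Lemma 2 ii). Choose $\eta>0$ with $\eta d<\min(r_L,r-r_L)$, and then $R\ge d$ with $\eta(R+1-d)>r_L$.

Between $w_-$ and $w_+$, insert the family of Lemma 5 at level $L$, with duration $T=N^{-\eta}$. All the resulting disturbances give the same value of $Q$.

On the truncated algebra, define
$$\lambda(Z)=\big((\Delta_TZ)\,S(w^\circ)\,\phi\big)(z_*),$$
with the product truncated at degree $R$. By (A.3), the values of $Y_i$ for $w$ and $w^\circ$ differ by $\lambda(e^{v(w)}-1)+O(T^{R+1})$.

Formal brackets are homogeneous, so Lemma 2 i) shows that $\lambda$ vanishes on the two-sided ideal generated by invisible brackets. Modulo this ideal, b) gives $v(w)=O(N^{-r_L})$. Thus
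$$\lambda(e^{v}-1)=\lambda(v)+O(N^{-2r_L}).$$
Also $\lambda(P)=T^d\big((P\phi)(z_*)+O(T)\big)$, and $N^{-r_L}P\in B_L$. By c), two of the disturbances give values of $Y_i$ that differ by at least
$$cN^{-r_L}T^d-CN^{-2r_L}-CT^{R+1}\ge c'N^{-r}$$
for large $N$. Any readout errs by at least half this amount on one of them. The bound extends to all $N$ because $\mathcal E_L$ is nonincreasing. ∎

## Appendix C. Proof of Theorem 2

*The exponent.* Put $X_a^j=\operatorname{ad}_F^jG_a$. Let $k$ be the least integer for which some $[G_a,X_b^{k-1}]$ is visible. The Jacobi identity gives
$$\operatorname{ad}_F[X_a^i,X_b^j]=[X_a^{i+1},X_b^j]+[X_a^i,X_b^{j+1}].$$
By induction on $i+j$, modulo invisible fields,
$$[X_a^i,X_b^j]\equiv(-1)^i[G_a,X_b^{i+j}]\qquad\text{for }i+j\le k-1.\tag{C.1}$$
In particular, these fields are invisible for $i+j\le k-2$.

If $P,P'$ have level zero, then $[P,P']$ is a combination of right-nested brackets of the fields $X_a^j$. Each has an innermost pair $[X_a^i,X_b^j]$ with $i+j+2\le\deg P+\deg P'$. Visibility therefore requires weight at least $k$. Since $[G_a,X_b^{k-1}]$ has weight $k$, we have $r_1=k$.

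Fix a component of $H$. For a field $X$ and $s\le0$, let
$$\sigma_X(s)=\big(X(H\circ\Theta_{0,s})\big)(z(s)).$$
Then $|\sigma_X(s)|\le C_Xe^{\rho s}$, and $\sigma_X=0$ if $X$ is invisible. Direct differentiation gives
$$\dot\sigma_X=\sigma_{[F,X]}+\sum_aw_a\sigma_{[G_a,X]},\qquad DY(w)[w']=\sum_b\int_{-\infty}^0\sigma_{G_b}w'_b\,ds.\tag{C.2}$$
For finite $k$, it follows that
$$\sigma_{G_b}^{(j)}=\sigma_{X_b^j}\quad(j<k),\qquad
\sigma_{G_b}^{(k)}=\sigma_{X_b^k}+\sum_aw_a\Sigma_{ab},\qquad\Sigma_{ab}:=\sigma_{[G_a,X_b^{k-1}]}.\tag{C.3}$$

*Upper bound in i).* Put $\epsilon=\rho/(k+1)$ and $\vartheta=e^{\epsilon s}$.  By (C.3), the function $\sigma_{G_b}(s)/\vartheta$ has $k$ derivatives in $\vartheta\in(0,1]$ that are bounded uniformly over $\mathcal W$. Jackson's theorem approximates $\sigma_{G_b}$ within $CN^{-k}e^{\epsilon s}$ by a combination of $e^{\epsilon s},\dots,e^{N\epsilon s}$, with coefficients bounded by $C_N$.

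Let the layer hold the corresponding $pN$ filters of $w$. Integrating (C.2) along the segment between two inputs gives (A.2) for $Y$, with $\varepsilon=CN^{-k}$. Lemma 1 completes this bound.

*Lower bound in i).* We combine high-order needle variations (Krener, 1977b) with an extreme-point argument from the theory of widths (Pinkus, 1985).

By Lemma 2 ii), there are inputs $w_\pm$ and a component of $H$ such that, at the junction of $w_-$ and $w_+$, the matrix $\Sigma$ has a nonzero value $\Sigma^\circ$. By (C.1), $\Sigma^\circ_{ba}=(-1)^k\Sigma^\circ_{ab}$. We can therefore choose $\Omega\in C_c^\infty((0,1);\mathbb R^p)$ with
$$\int\Omega=0,\qquad|\Omega^{(k)}|\le\delta,\qquad I_\Omega:=\sum_{a,b}\Sigma^\circ_{ab}\int\Omega_a^{(k)}\Omega_b\ne0 .$$
To see this, take a small nonzero bump $\psi$ of zero mean. For even $k$, use $\Omega=v\psi$ with $v^\top\Sigma^\circ v\ne0$. For odd $k$, choose $\Sigma^\circ_{ab}\ne0$ and use $\Omega_a=\psi$ and $\Omega_b=\psi'$, with the other components zero.

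Insert a window of small fixed length $T$ between $w_-$ and $w_+$. For any input bounded by $\delta$ on this window, $\Sigma=\Sigma^\circ+O(T)$ throughout it. Divide the window into $M=2(N+n)$ slots $[s_i,s_i+h]$, with $h=T/M$. For $\theta\in[-1,1]^M$, let $w_\theta$ equal $\theta_i\Omega^{(k)}((s-s_i)/h)$ on slot $i$.

Integrate (C.2) by parts $k$ times and use (C.3). Since $\sigma_{X_b^k}$ is Lipschitz and $\int\Omega=0$, we obtain, for $t\in[0,1]$,
$$\frac{d}{dt}Y(w_{t\theta})=(-1)^k\,t\,h^{k+1}\sum_i\theta_i^2\big(I_\Omega+O(T)\big)+O(Mh^{k+2}).$$

The condition $Q(w_\theta)=Q(w_0)$ imposes at most $N+n$ homogeneous linear constraints on $\theta$. An extreme point of the corresponding section of the cube has at least $M/2$ coordinates equal to $\pm1$. For this $\theta$, small fixed $T$ and large $N$,
$$|Y(w_\theta)-Y(w_0)|\ge cMh^{k+1}\ge c'N^{-k}.$$
Monotonicity in $N$ completes the proof of i).

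*Part ii).* Suppose $k=\infty$, and put $A=DF(0)$. Let $w$ be piecewise constant, with bounded support and $|w|\le2\delta$. For $X\in\operatorname{span}\{X_b^j\}$, (C.2) reduces to $\dot\sigma_X=\sigma_{[F,X]}$. Hence $\sigma_X$ is smooth and piecewise analytic, and is therefore analytic on $(-\infty,0]$.

If $X(0)=0$, then $\sigma_X$ vanishes before the disturbance starts, and so vanishes identically. Consequently, $\sigma_X(0)=\lambda X(0)$ for a row vector $\lambda$ depending on $w$. Since $X_b^j(0)=(-A)^jG_b$, we obtain
$$\sigma_{G_b}(s)=\lambda e^{-As}G_b .$$
The space of such kernels is finite-dimensional, so the conclusion extends to measurable $w$ by continuity. By (C.2), $Y$ is a function only of
$$\bar q(w)=\sum_b\int_{-\infty}^0e^{-As}G_bw_b(s)\,ds,$$
which is the state of the linearized closed loop.

It remains to check that this function is smooth. On the controllable subspace, fix a linear right inverse $\mathcal R$ of $\bar q$ with values in bounded inputs supported in $[-1,0]$. For $w\in\mathcal W$ and $|v|<c\delta$, the value of the function at $\bar q(w)+v$ is $Y(w+\mathcal Rv)$, which is smooth in $v$. The function is thus smooth near the closure of $\bar q(\mathcal W)$ in that subspace. A cutoff and a projection extend it to a smooth readout that vanishes at zero and has zero error. ∎
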